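# Approximating the Nearest Solution Under the Polyak-Łojasiewicz Condition and Its Relatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karimi, Nutini and Schmidt arranged the standard alternatives to strong convexity into a hierarchy. Most of these conditions are defined through the projection of a point onto the solution set, but the associated convergence results only promise to find *some* solution. We ask how well the projection itself can be approximated. For condition number $\kappa$, we determine the smallest achievable ratio between the distance to the returned solution and the distance to the nearest one. It is $\sqrt{\frac12\ln\kappa}+O(1)$ under essential or weak strong convexity. It is $(1+o(1))\sqrt{\kappa/2}$ under the restricted secant or Polyak-Łojasiewicz inequality, and $(1+o(1))\kappa/2$ under the error bound condition. Gradient descent with a small step-size attains all three values. No randomized algorithm can improve even the leading constants without making exponentially many queries in the dimension. In contrast, the ratio can be made arbitrarily close to one for convex functions.

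## 1 Introduction

Many machine learning models have more parameters than the data can determine, so the training objective has many minimizers. A common preference is for the minimizer nearest to a reference point, such as the origin or a pre-trained model. For least squares, gradient descent started at the reference point finds exactly this solution. For other convex objectives we can approach it by adding a small regularizer (see Beck and Sabach, 2014, for more refined methods).

Without convexity, several conditions still allow a global minimizer to be found quickly. Karimi et al. (2016) compared *strong convexity* (SC), *essential strong convexity* (ESC; Liu et al., 2014), *weak strong convexity* (WSC; Necoara et al., 2019), the *restricted secant inequality* (RSI; Zhang and Yin, 2013), *error bounds* (EB; Luo and Tseng, 1993), the *Polyak-Łojasiewicz* inequality (PL; Polyak, 1963) and *quadratic growth* (QG). For functions with a Lipschitz gradient they proved

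$$(SC)\to(ESC)\to(WSC)\to(RSI)\to(EB)\equiv(PL)\to(QG).$$

The five middle conditions allow multiple solutions and give linear convergence of gradient descent. Four of them are stated in terms of the nearest solution $x_p$. However, the limit of gradient descent need not be the projection of its starting point (Karimi et al., 2026). Can some other algorithm find $x_p$, or at least a solution that is almost as close?

The closest earlier works concern gradient methods only. Building on the arguments of Polyak (1963) and Łojasiewicz (1963), Oymak and Soltanolkotabi (2019) show that under PL the limit is within $O(\sqrt\kappa)$ times the optimal distance. Gupta et al. (2021) place the worst-case relative path length of gradient descent under PL between $\tilde\Omega(\kappa^{1/4})$ and $O(\sqrt\kappa)$. They also obtain order $\sqrt{\log\kappa}$ for convex quadratics, although there the path ends exactly at $x_p$. Oracle lower bounds such as that of Yue et al. (2023) concern the time needed to find any solution. We are not aware of earlier limits on *which* solutions can be found under these conditions.

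In this work we answer the question for all five conditions, with sharp leading constants. Section 2 states the result, and Section 3 bounds how far gradient descent travels. Section 4 gives the matching lower bounds for all algorithms, which are our main contribution. It also shows that under PL the difficulty persists for infinitely differentiable least squares problems, and that exhaustive search is essentially the best way to overcome it.

## 2 The Nearest-Solution Problem

Let $f:\mathbb R^d\to\mathbb R$ satisfy $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$, and let it have a non-empty solution set $\mathcal X^*$ with optimal value $f^*$. We write

$$\Delta(x)=f(x)-f^*,\qquad \delta(x)=\operatorname{dist}(x,\mathcal X^*)=\|x-x_p\|,$$

so that $\Delta\le L\delta^2/2$. For a constant $\mu>0$, the conditions are as follows.

- **ESC:** $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2$ whenever $x$ and $y$ share a nearest solution.
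- **WSC:** $\langle\nabla f(x),x-x_p\rangle\ge\Delta(x)+\frac\mu2\delta(x)^2$.
- **RSI:** $\langle\nabla f(x),x-x_p\rangle\ge\mu\,\delta(x)^2$.
- **EB:** $\|\nabla f(x)\|\ge\mu\,\delta(x)$.
- **PL:** $\frac12\|\nabla f(x)\|^2\ge\mu\,\Delta(x)$.

As in Karimi et al. (2026), these must hold for every $x$ and every nearest solution $x_p$. We set $\kappa=L/\mu$, where $\mu$ is the constant of the condition under discussion. The implications ESC $\to$ WSC $\to$ PL and RSI $\to$ EB preserve $\mu$.

An algorithm is told $L$, $\mu$, $f^*$ and a point $x_0\notin\mathcal X^*$. It may query $f$ and $\nabla f$ anywhere, adaptively and at random, and we count its output as a query. Throughout, $R=\delta(x_0)$.

Fix a condition and a value of $\kappa$. We call a ratio $\alpha$ *achievable* if, for every $\epsilon>0$, some algorithm making $e^{o(d)}$ queries returns on every instance, with probability at least $1/2$, a point $x$ such that

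$$\Delta(x)\le\epsilon\,\Delta(x_0)\qquad\text{and}\qquad\|x-x_0\|\le\alpha R.$$

Let $\alpha^*(\kappa)$ be the infimum of the achievable ratios.

### 2.1 Thresholds for the Five Conditions

**Theorem 1.** *As $\kappa\to\infty$,*

$$\alpha^*(\kappa)=\begin{cases}\sqrt{\tfrac12\ln\kappa}+O(1)&\text{under ESC or WSC},\\[2pt] \sqrt{\kappa/2}+O(\kappa^{1/4})&\text{under RSI or PL},\\[2pt] \kappa/2+O(\kappa^{1/2})&\text{under EB}.\end{cases}$$

*Proof.* For the upper bounds, let $\gamma\to0$ in Theorem 2 below. For the lower bounds, take $\epsilon=1/\kappa$ in the definition and apply Theorem 3, letting first $d\to\infty$ and then $K\to1$. ∎

Thus there is an exponential gap between the neighbouring conditions WSC and RSI. On the other hand, strengthening WSC to ESC, or assuming RSI instead of PL, gains nothing to leading order. EB and PL describe the same functions, and their thresholds differ because their constants do. We omit QG, under which gradient descent may not reach a solution at all.

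### 2.2 Convex Functions

If $f$ is also convex, then every $\alpha>1$ is achievable. Indeed, for $\lambda>0$ the function $f(x)+\frac\lambda2\|x-x_0\|^2$ is strongly convex. Comparing with the projection of $x_0$, we see that for any $s>0$ a dimension-independent number of gradient steps gives a point with

$$\Delta(x)+\tfrac\lambda2\|x-x_0\|^2\le(1+s)\tfrac\lambda2R^2 .$$

This point is within $\sqrt{1+s}\,R$ of $x_0$. By Lemma 1 below, gradient descent on $f$ then moves a further $O(\sqrt{\lambda/\nu})R$, where $\nu$ is the PL constant. We can take $s$ and $\lambda$ as small as we like.

## 3 Distance Travelled by Gradient Descent

Consider the iteration $x_{k+1}=x_k-\eta g_k$, where $g_k=\nabla f(x_k)$, $\eta=\gamma/L$ and $0<\gamma\le1$. Put $\theta=1-\gamma/2$, $\Delta_k=\Delta(x_k)$ and $\delta_k=\delta(x_k)$. If an iterate is a solution, the sums below stop before that iterate. Smoothness and the definition of $\delta$ give

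$$\Delta_k-\Delta_{k+1}\ge\theta\eta\|g_k\|^2,\tag{1}$$

$$\delta_{k+1}^2\le\delta_k^2-2\eta\langle g_k,x_k-(x_k)_p\rangle+\eta^2\|g_k\|^2.\tag{2}$$

We first recall the classical length bound.

**Lemma 1.** *If PL holds with constant $\nu$, then $\sum_{k\ge j}\eta\|g_k\|\le\theta^{-1}\sqrt{2\Delta_j/\nu}$ for every $j$.*

*Proof.* By (1) and PL,

$$\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\ge\frac{\theta\eta\|g_k\|^2}{2\sqrt{\Delta_k}}\ge\theta\eta\|g_k\|\sqrt{\nu/2}.$$

Summing over $k\ge j$ gives the result. ∎

**Theorem 2.** *Under each of the five conditions, gradient descent has $\Delta_k\le\epsilon\Delta_0$ after $O(\gamma^{-1}\kappa^2\log(1/\epsilon))$ iterations, and*

$$\sum_{k\ge0}\|x_{k+1}-x_k\|\le\frac{R}{1-\gamma/2}\cdot\begin{cases}\sqrt{\tfrac12\ln\kappa}+2&\text{under ESC or WSC},\\[2pt] \sqrt{\kappa/2}+O(\kappa^{1/4})&\text{under RSI or PL},\\[2pt] \kappa/2+O(\kappa^{1/2})&\text{under EB}.\end{cases}$$

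*Proof.* We treat WSC here, which includes ESC. The other cases and the iteration count are in Appendix A.

Use WSC in (2) and sum over $k$. With (1) and $\Delta_0\le LR^2/2$, this gives

$$2\sum_k\eta\Delta_k\le R^2+\eta^2\sum_k\|g_k\|^2\le R^2+\frac{\eta\Delta_0}{\theta}\le\frac{R^2}\theta .$$

Let $j$ be the first index with $\Delta_j\le\mu R^2/2$. By Lemma 1, the path after $x_j$ has length at most $R/\theta$. If $j\ge1$, then (1) also gives

$$\theta\sum_{k<j}\frac{\eta\|g_k\|^2}{\Delta_k}\le\sum_{k<j}\Big(1-\frac{\Delta_{k+1}}{\Delta_k}\Big)\le1+\ln\frac{\Delta_0}{\Delta_{j-1}}\le1+\ln\kappa .$$

Applying Cauchy-Schwarz to these two displays yields $\sum_{k<j}\eta\|g_k\|\le(R/\theta)\sqrt{(1+\ln\kappa)/2}$. Adding the two parts of the path proves the bound. ∎

In particular, Theorem 1 shows that the usual step-size $1/L$ is asymptotically within a factor of two of the best achievable ratio.

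## 4 Lower Bounds for All Algorithms

**Theorem 3.** *There are absolute constants $\kappa_0$ and $C$ with the following property. Let $\kappa\ge\kappa_0$, $d\ge2$ and $1<K\le2$, and consider any algorithm that makes $N$ queries. For each condition there is an instance with $L/\mu=\kappa$ on which, with probability at least $1-NK^{-(d-1)}$, every queried point with $\Delta(x)\le\Delta(x_0)/\kappa$ satisfies*

$$\frac{\|x-x_0\|}R\ge\begin{cases}\big(\sqrt{\tfrac12\ln\kappa}-C\big)/K&\text{under ESC or WSC},\\[2pt] \big(\sqrt{\kappa/2}-1\big)/K&\text{under RSI or PL},\\[2pt] \big(\kappa/2-C\sqrt\kappa\big)/K^2&\text{under EB}.\end{cases}$$

*For RSI, PL and EB, the solution set of the instance is a straight line.*

We start from a convex function whose solutions are far from $x_0$, and modify it in a randomly placed region to create solutions near $x_0$. Hiding a region in this way is a standard technique (Nemirovski and Yudin, 1983). Kornowski and Shamir (2022) use a hidden channel in a similar spirit for non-smooth functions. The difficulty here is that the modified function must satisfy the condition everywhere, *with respect to its new projections*. These projections also change at points where the function is unmodified.

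**Lemma 2.** *Fix $x_0$, $L$, $\mu$ and a function $\bar f$. Let $f_c$ be an instance with these parameters and optimal value $0$, depending on a random variable $c$. Suppose that:*

1. *for each $x$, the values or gradients of $f_c$ and $\bar f$ at $x$ differ with probability at most $K^{-(d-1)}$;*
2. *almost surely, $f_c(x_0)\le\bar f(x_0)$ and $0<R\le\bar R$;*
3. *every $x$ with $\bar f(x)\le\bar f(x_0)/\kappa$ has $\|x-x_0\|\ge\ell$.*

*Then, for any algorithm, the conclusion of Theorem 3 holds for some $f_c$ with the bound $\ell/\bar R$.*

*Proof.* Fix the random seed of the algorithm and run it on $\bar f$ for at most $N$ queries. With probability at least $1-NK^{-(d-1)}$ over $c$, the function $f_c$ gives the same answers and therefore produces the same run. In that case, any query with $f_c(x)\le f_c(x_0)/\kappa$ also has $\bar f(x)\le\bar f(x_0)/\kappa$, so it is at distance at least $\ell$ from $x_0$. Averaging over the seed and then fixing a suitable $c$ completes the proof. ∎

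### 4.1 Restricted Secant and PL Inequalities

Let $v$ be a unit vector and let $0<a\le\sqrt{2/3}$. Write $r=\|x\|$, let $\rho=\rho(x)$ be the distance from $x$ to the line $\mathbb Rv$, and put $q=r-\rho/a$. Define

$$\phi_v(x)=\begin{cases}\rho^2/a^2&\text{if }\rho\le ar/2,\\ r^2/2-q^2&\text{if }ar/2\le\rho\le ar,\\ r^2/2&\text{if }\rho\ge ar.\end{cases}$$

Then $0\le\phi_v\le r^2/2$, and the solution set is $\mathbb Rv$.

**Lemma 3.** *The function $\phi_v$ has a Lipschitz gradient with $L=1+2/a^2$, and it satisfies RSI and PL with $\mu=1$. In addition, $2\phi_v\ge\rho^2/a^2$ wherever $\rho\le ar$.*

*Proof.* Let $n=(x-x_p)/\rho$. In the middle region we have $0\le q\le r/2$ and

$$\nabla q=\frac xr-\frac na,\qquad \|\nabla q\|^2=1-\frac{2\rho}{ar}+\frac1{a^2}\in\Big[\frac1{a^2}-1,\frac1{a^2}\Big],\qquad\nabla\phi_v=x-2q\nabla q .$$

The values and gradients agree across both interfaces, and the gradient is $O(r)$ at the origin. Hence $\phi_v$ is continuously differentiable. The claimed inequalities and the Hessian bound are immediate in the first and third regions, so we consider the middle one.

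There the Hessian is

$$\Big[I-\frac{2q}r\Big(I-\frac{xx^T}{r^2}\Big)\Big]-2\nabla q\nabla q^T+\frac{2q}{a\rho}\big(I-vv^T-nn^T\big).$$

The three terms have eigenvalues in $[0,1]$, $[-2/a^2,0]$ and $[0,2/a^2]$ respectively, which gives the value of $L$. RSI follows from

$$\langle\nabla\phi_v,\rho n\rangle=\rho^2+2q\rho\Big(\frac1a-\frac\rho r\Big)\ge\rho^2 .$$

Since $\langle x,\nabla q\rangle=q$ and $\|\nabla q\|^2\ge1/2$, PL follows from

$$\|\nabla\phi_v\|^2=r^2-4q^2+4q^2\|\nabla q\|^2\ge r^2-2q^2=2\phi_v .$$

Finally, $q\le r/2$ implies $r^2-2q^2\ge(r-q)^2=\rho^2/a^2$. ∎

Suppose that $Ka\le1$. Choose $\mathbb Rv$ uniformly among the lines through the origin whose angle with the first coordinate vector $e_1$ has sine at most $Ka$. The lines whose angle with a given line has sine at most $s$ have measure proportional to

$$A(s)=\int_0^s\sigma^{d-2}(1-\sigma^2)^{-1/2}\,d\sigma,$$

and a change of variables shows that $A(Ka)\ge K^{d-1}A(a)$. Therefore every fixed $x$ satisfies

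$$\Pr\big[\rho(x)<a\|x\|\big]\le K^{-(d-1)}.\tag{3}$$

*Proof of Theorem 3 for RSI and PL.* Take $a=\sqrt{2/(\kappa-1)}$, so that $L=\kappa$ and $\mu=1$. By (3), Lemma 2 applies to $\phi_v$ with $\bar f=\frac12\|x\|^2$, $x_0=e_1$, $\bar R=Ka$ and $\ell=1-\kappa^{-1/2}$. For $\kappa\ge6$ we have $\ell/a\ge\sqrt{\kappa/2}-1$. ∎

This proof works for all $\kappa\ge6$ and all $1<K\le\sqrt{(\kappa-1)/2}$. It also shows that, under RSI or PL, deciding whether the solution is unique takes exponentially many queries.

### 4.2 Error Bounds

For EB we stretch the previous example along $e_1$.

*Proof of Theorem 3 for EB.* Set

$$a=\kappa^{-1/4},\qquad L=1+\frac2{a^2},\qquad\mu=\frac L\kappa,\qquad\beta=\frac{Ka}{\sqrt{1-K^2a^2}},\qquad\tau=\frac{\mu\beta}{\sqrt{1-\mu^2}} .$$

For large $\kappa$ these are well defined and $\tau\le1$. Note that $\mu=\tau/\sqrt{\tau^2+\beta^2}$. Draw $v=(v_1,v_\perp)$ as above with $v_1>0$, so that $\|v_\perp\|/v_1\le\beta$ and $v_1\ge a/\beta$. Let $D=\operatorname{diag}(\tau,1,\dots,1)$ and $f(x)=\phi_v(Dx)$. The gradient of $f$ is $L$-Lipschitz.

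To check EB, write $z=Dx$ and $h=z-(z_1/v_1)v$. The first coordinate of $h$ is zero, so $D(x-h)\in\mathbb Rv$ and $\delta(x)\le\|h\|$. We distinguish two cases.

- If $\rho(z)\ge a\|z\|$, then $\nabla f(x)=(\tau z_1,z_\perp)$. By Cauchy-Schwarz,
$$\|h\|\le\|z_\perp\|+\beta|z_1|\le\sqrt{1+\beta^2/\tau^2}\,\|\nabla f(x)\|=\|\nabla f(x)\|/\mu .$$
- If $\rho(z)<a\|z\|$, we use $\rho(z)=\rho(h)\ge v_1\|h\|$ and Lemma 3 to get
$$\|\nabla f(x)\|\ge\tau\|\nabla\phi_v(z)\|\ge\tau\sqrt{2\phi_v(z)}\ge\frac{\tau\rho(z)}a\ge\frac\tau\beta\|h\|\ge\mu\|h\| .$$

So EB holds with constant $\mu$. By (3), Lemma 2 applies with $\bar f=\frac12\|Dx\|^2$, $x_0=e_1/\tau$, $\bar R=\beta$ and $\ell=(1-\kappa^{-1/2})/\tau$. The resulting bound is

$$\frac{\ell}{\bar R}=\frac{(1-\kappa^{-1/2})\sqrt{1-\mu^2}}{\mu\beta^2}=\frac{\kappa}{2K^2}\big(1-O(\kappa^{-1/2})\big).\qquad∎$$

### 4.3 Essential and Weak Strong Convexity

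The functions above rise steeply from the solution set and then level off, which ESC and WSC forbid. The Cauchy-Schwarz step in Theorem 2 suggests a replacement, since it is tight when $\Delta$ decays exponentially along the path.

Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$. The unmodified function will behave like $e^t$ and vanish on the half-space $t\le0$. We attach to this half-space a hidden spike of solutions with the profile $t=z^2/2$, where $z$ measures depth inside a vertical cylinder. A normal to this parabola gains exactly one unit of height before it leaves the cylinder. A tangent to $e^t$ also needs exactly one unit to descend to zero. So there is just enough room to join the spike to the unmodified function convexly along each normal.

For $B\ge2$, let $p=1+1/B$ and $T=B^2/2$. Let $F(t)=0$ for $t\le0$ and $F(t)=t^2e^{pt}$ on $[0,T+B]$. Beyond $T+B$, continue $F$ by its second-order Taylor polynomial at that point. For $c\in\mathbb R^{d-1}$, define

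$$z(t,y)=B-\sqrt{1+\|y-c\|^2+(t-T)_+^2},\qquad m(\zeta)=\frac{e^{p\zeta}(1-\zeta)^2}{1-(1-1/B)\zeta}\quad(0\le\zeta\le1),$$

where $s_+=\max\{s,0\}$. Extend $m$ by $1$ for $\zeta\le0$ and by $0$ for $\zeta\ge1$. Our function is

$$f_c(t,y)=F(t)\,m\Big(\frac{z(t,y)}{\sqrt{2t}}\Big)\quad\text{for }t>0,\qquad f_c(t,y)=0\quad\text{for }t\le0.$$

We verify the following properties in Appendix B.

**Lemma 4.** *We have $0\le f_c(t,y)\le F(t)$, and the solution set is*

$$\mathcal X^*=\{(t,y):t\le H(y)\},\qquad H(y)=\tfrac12\Big(B-\sqrt{1+\|y-c\|^2}\Big)_+^2 .$$

*The function $f_c$ satisfies ESC with $\mu=1/(4B^4)$. Its gradient is Lipschitz with constant $C_0B^4e^{p(T+B)}$, for an absolute constant $C_0\ge1$.*

*Proof of Theorem 3 for ESC and WSC.* There is an absolute constant $C_1$ such that $4C_0B^8e^{p(T+B)}\le e^{(B+C_1)^2/2}$ for all $B\ge2$. Take $B=\sqrt{2\ln\kappa}-C_1$, so that $L=\kappa\mu$ is a valid Lipschitz constant.

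Let $\bar f(t,y)=F(t)$, and draw $c$ uniformly from the ball of radius $KB$ about the origin. The values and gradients of $f_c$ and $\bar f$ agree unless $\|y-c\|<B$. For fixed $y$, this event has probability at most $K^{-(d-1)}$.

Let $x_0=(t_0,0)$ with $t_0=(B-1)^2/2$. The tip $(t_0,c)$ of the spike is a solution, so almost surely $0<R\le KB$. We have $F(t_0)\le B^4e^{pT}\le\kappa$ and $F(t)\ge t_+^2$. Hence $F(t)\le F(t_0)/\kappa$ implies $t\le1$. Lemma 2 now gives the bound

$$\frac{t_0-1}{KB}\ge\frac{B/2-2}K=\frac{\sqrt{\frac12\ln\kappa}-C_1/2-2}{K}.\qquad∎$$

### 4.4 Non-Linear Least Squares

The functions above are not twice differentiable. Under PL, the order $\sqrt\kappa$ remains optimal even for an infinitely differentiable least squares problem with a single equation.

Let $\psi:\mathbb R^{d-1}\to[0,1]$ be a $C^\infty$ bump with a fixed radial profile, supported in the unit ball and equal to $1$ only at the origin. Let $\chi:\mathbb R\to[0,1]$ be $C^\infty$ and compactly supported, with $\chi(1)=1$ and $|\chi'|\le1/2$. For $0<a\le1$, define

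$$f_c(t,y)=\tfrac12\Big(t-\chi(t)\,\psi\big((y-c)/a\big)\Big)^2 .$$

The residual has $t$-derivative at least $1/2$, so PL holds with $\mu=1/4$. The residual is bounded wherever its Hessian is non-zero, so $L=O(a^{-2})$.

Draw $c$ uniformly from the ball of radius $Ka$. Since $(1,c)$ is a solution, Lemma 2 applies with $\bar f=t^2/2$, $x_0=(1,0)$, $\bar R=Ka$ and $\ell=1-\kappa^{-1/2}$. Taking $a$ of order $\kappa^{-1/2}$ gives the lower bound $\Omega(\sqrt\kappa/K)$. All derivatives of $f_c$ and $\bar f$ agree when $\|y-c\|>a$, so this bound also holds for Newton-type and higher-order methods.

### 4.5 Exhaustive Search

By Section 4.1, improving on gradient descent by a factor $K$ under PL requires at least of order $K^{d-1}$ queries. The exponent $d-1$ is correct. The reason is that the solution set is connected, so it is enough to search on spheres.

**Theorem 4.** *Assume PL, and let $d\ge2$ and $K\ge1$. Using $O(\log(2\kappa))(12K)^{d-1}$ function values, we can select $O(\log(2\kappa))$ starting points such that gradient descent from one of them converges to a solution within $(2+4\sqrt\kappa/K)R$ of $x_0$.*

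*Proof.* Use the step-size $1/L$. By Lemma 1 and linear convergence, the iterates converge locally uniformly in the starting point. Thus $\mathcal X^*$ is a continuous image of $\mathbb R^d$, and it is connected.

Let $r_0=\sqrt{2\Delta(x_0)/L}$. Smoothness and Lemma 1 give $r_0\le R\le2\sqrt\kappa\,r_0$. For each $r=2^ir_0$ with $0\le i\le\lceil\log_2(2\sqrt\kappa)\rceil$, take a maximal $(r/K)$-separated subset of the sphere of radius $r$ about $x_0$. Comparing volumes, this subset has at most $(2K+1)^d-(2K-1)^d\le(12K)^{d-1}$ points. Select the point with the smallest function value in each subset, and also select $x_0$.

One of the radii $r$ lies in $[R,2R]$. If its sphere misses $\mathcal X^*$, then by connectedness $\mathcal X^*$ lies inside the sphere, and the run from $x_0$ ends within $2R$. Otherwise the selected point has $\Delta\le L(r/K)^2/2$. By Lemma 1, the run from that point moves at most $2\sqrt\kappa\,r/K$. ∎

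## 5 Discussion

The conditions in the hierarchy are usually compared by how quickly they let us reach a solution. We have shown that they also differ sharply in how close a solution they let us reach. Under each of them, the worst-case guarantee of small-step gradient descent is asymptotically the best available. In this sense, explicit regularization towards $x_0$ cannot improve on the implicit bias of gradient descent, even though it removes the gap entirely in the convex case.

Two questions remain open. First, we have not determined the lower-order terms in Theorem 1. Second, the hard instances for RSI, PL and EB have a line as their solution set, while the spike used for ESC and WSC is not convex. We do not know whether a constant ratio is achievable under WSC when $\mathcal X^*$ is convex but $f$ is not.

## Appendix A: Gradient Descent Under RSI, PL and EB

Write $g=\nabla f(x)$, $w=x-x_p$ and $u=2\sqrt{\Delta(x)/L}$. At the point $y=x_p+w/2+g/(2L)$, smoothness gives

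$$f(x)+\langle g,y-x\rangle-\tfrac L2\|y-x\|^2\le f(y)\le f^*+\tfrac L2\|y-x_p\|^2 .$$

Rearranging gives a special case of the interpolation inequality for smooth functions (Taylor et al., 2017):

$$u^2\le\delta^2+\frac2L\langle g,w\rangle-\frac{\|g\|^2}{L^2},\qquad\text{and hence}\qquad u\le\delta+\frac{\|g\|}L.\tag{4}$$

Under EB, (4) gives $u\le(\kappa+1)\|g\|/L$. This is PL with constant $\nu=2L/(\kappa+1)^2$. Since $\nu\le\mu$, all five conditions imply PL with this constant, and (1) gives the iteration count in Theorem 2.

Fix $s>0$, and let $j$ be the first index with $u_j\le(1+s)R$. We split the path at $x_j$.

**Before $x_j$.** Combining (2) and (4), and using $\gamma\le1$, we get

$$\delta_{k+1}^2\le\delta_k^2-\gamma(u_k^2-\delta_k^2).$$

By induction, $\delta_k\le R$ for all $k\le j$. So (4) gives $\|g_k\|\ge LsR$ for $k<j$, and (1) gives

$$\sum_{k<j}\eta\|g_k\|\le\frac{\Delta_0}{\theta LsR}\le\frac R{2\theta s}.$$

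**After $x_j$.** Let $\Lambda=\sum_{k\ge j}\eta\|g_k\|$ and $V=(1+s)R/\theta$. Lemma 1 gives $\Lambda\le\sqrt{\kappa/2}\,V$ under PL and $\Lambda\le\frac{\kappa+1}2V$ under EB. In particular, $\Lambda$ is finite under RSI.

To obtain a sharper bound under RSI, first note that (1) implies

$$\sum_{k\ge j}\frac{\eta\|g_k\|^2}{u_k}\le\frac L{4\theta}\sum_{k\ge j}\frac{u_k^2-u_{k+1}^2}{u_k}\le\frac{Lu_j}{2\theta}\le\frac{LV}2.\tag{5}$$

Next, use RSI in (2), together with $\delta_{k+1}\le(\delta_k^2+\delta_{k+1}^2)/(2\delta_k)$ and $u_k\le2\delta_k$. This gives

$$\delta_{k+1}\le\delta_k-\eta\mu\delta_k+\frac{\eta^2\|g_k\|^2}{u_k}.$$

Summing and using (5), we find $\mu\sum_{k\ge j}\eta\delta_k\le R+\gamma V/2\le V$. Then (4) gives $\sum_{k\ge j}\eta u_k\le V/\mu+\Lambda/L$. By Cauchy-Schwarz and (5),

$$\Lambda^2\le\frac{\kappa V^2}2+\frac{V\Lambda}2,\qquad\text{so}\qquad\Lambda\le\big(\sqrt{\kappa/2}+\tfrac12\big)V .$$

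**Total length.** In each case $\Lambda\le MV$, where $M=\sqrt{\kappa/2}+\frac12$ for RSI and PL, and $M=(\kappa+1)/2$ for EB. Choosing $s=(2M)^{-1/2}$ bounds the total length by $(M+\sqrt{2M})R/\theta$. ∎

## Appendix B: Proof of Lemma 4

**The function $m$.** We have $m(0)=1$ and $m'(0)=m(1)=m'(1)=0$, so the extension of $m$ is continuously differentiable. On $[0,1)$,

$$(\ln m)'=p-\frac2{1-\zeta}+\frac{1-1/B}{1-(1-1/B)\zeta}\le p-\frac p{1-\zeta}\le0 .$$

Thus $m$ is non-increasing and $0\le f_c\le F$. Direct differentiation gives

$$\big(e^{-p\zeta}m\big)''=\frac{2}{B^2\,(1-(1-1/B)\zeta)^3}\in\Big[\frac2{B^2},\,2B\Big].$$

Writing $n=-m'\ge0$, we conclude that on $(0,1)$

$$m''\ge\frac2{B^2}-p^2m-2pn,\qquad m\ge(1-\zeta)^2,\qquad |m'|+|m''|=O(B).\tag{6}$$

**The solution set.** The function $z$ is concave, with $z\le B-1$ and $\|\nabla z\|\le1$, and its gradient is $1$-Lipschitz. It does not depend on $t$ when $t\le T$, and it is negative when $t\ge T+B$.

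For $t>0$, we have $f_c=0$ exactly when $z\ge\sqrt{2t}$. This forces $t<T$, which gives the stated description of $\mathcal X^*$.

Since $H$ is continuously differentiable, the points having a given boundary point $\bar x=(H(\bar y),\bar y)$ as a nearest solution all lie on the ray

$$\bar x+\sigma\xi,\qquad\sigma\ge0,\qquad \xi=(1,-\nabla H(\bar y)).$$

An interior point of $\mathcal X^*$ is nearest only to itself. Put $\bar z=\sqrt{2H(\bar y)}\le B-1$. Then $\|\nabla H(\bar y)\|\le\bar z$, and so $\|\xi\|\le B$.

The function $G(\sigma)=f_c(\bar x+\sigma\xi)$ is continuously differentiable. To prove ESC with $\mu=1/(4B^4)$, it therefore suffices to show that $G''\ge1/(4B^2)$ except at finitely many points.

**Convexity along a normal ray.** Along the ray, $t=\bar z^2/2+\sigma$. If $\bar z=0$, then $z\le0$ throughout and $G''=F''\ge2$.

Now let $\bar z>0$, and use dots for derivatives in $\sigma$. At $\sigma=0$ we have $z=\bar z$ and $\dot z=-\bar z\|\nabla_yz(\bar x)\|^2\le0$. By concavity, $z$ is non-increasing along the ray and vanishes at most once. Where $z<0$ we again have $G''=F''\ge2$.

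It remains to consider $\sigma>0$ with $z>0$ and $t\ne T$. Here $F(t)=t^2e^{pt}$ and $\zeta=z/\sqrt{2t}\in(0,1)$. We have $|\dot z|\le\bar z$ when $t<T$, and $|\dot z|\le\|\xi\|\le B$ when $t>T$. In both cases $|\dot z|\le\sqrt{2t}$. Define

$$\lambda=-\frac{\dot z}{\sqrt{2t}}\in[0,1],\qquad\omega=\frac1{2t},\qquad J=\lambda+\omega\zeta\in[\omega\zeta,\,1+\omega].$$

Since $\ddot z\le0$, we have

$$\dot\zeta=-J,\qquad\ddot\zeta=\frac{\ddot z}{\sqrt{2t}}+2\omega\lambda+3\omega^2\zeta\le3\omega J .$$

Also $F'/F=p+4\omega$ and $F''/F=p^2+8p\omega+8\omega^2$. Differentiating $G=F(t)m(\zeta)$ twice and applying (6) gives

$$\begin{aligned}\frac{G''}F&=(p^2+8p\omega+8\omega^2)\,m+2(p+4\omega)Jn-n\ddot\zeta+J^2m''\\&\ge\big(p^2+8p\omega+8\omega^2-p^2J^2\big)\,m+\big(2p+5\omega-2pJ\big)Jn+\frac{2J^2}{B^2}.\end{aligned}$$

We now use $J\le1+\omega$ and $p\le2$. The coefficient of $m$ is at least $(8p-2p^2)\omega+(8-p^2)\omega^2\ge4\omega^2$. The coefficient of $Jn$ is at least $(5-2p)\omega\ge0$. Since $J\ge\omega\zeta$ and $F\omega^2=e^{pt}/4\ge1/4$, we obtain

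$$G''\ge m+\frac{\zeta^2}{2B^2}\ge\frac{(1-\zeta)^2+\zeta^2}{2B^2}\ge\frac1{4B^2}.$$

This proves ESC.

**Lipschitz gradient.** Put $E=e^{p(T+B)}$. On the half-space $t>0$, the gradient of $f_c$ is locally Lipschitz. Where $0<\zeta<1$ we have $t\le T+B\le B^2$, and so, almost everywhere,

$$\|\nabla\zeta\|=O(B/t),\qquad\|\nabla^2\zeta\|=O(B^3/t^2),$$

$$F\le t^2E,\qquad F'=O(B^2tE),\qquad F''=O(B^4E).$$

Together with (6), these bounds give

$$\|\nabla^2f_c\|\le F''+2F'|m'|\|\nabla\zeta\|+F\big(|m''|\|\nabla\zeta\|^2+|m'|\|\nabla^2\zeta\|\big)=O(B^4E).$$

On the rest of the half-space, $f_c$ equals $0$ or $F(t)$, and the same bound holds because $F''\le F''(T+B)$. Finally, $f_c=O(t^2)$ and $\nabla f_c=O(t)$ as $t\downarrow0$, uniformly in $y$. Hence the gradient extends by zero to $t\le0$ with the same Lipschitz constant. ∎
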